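# StEP: Optimal Cross-Task Experience Sharing for Arbitrary Frozen Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Language model agents often improve by placing their own earlier successes in the prompt, although pretraining says little about how a model behaves on such prompts. We prove that the ability to imitate in context is enough for experience sharing to succeed. Tasks come from $m$ unlabeled families. Each family has an expert that the agent never observes and that the zero-shot policy covers within a factor $C$. We require only that the model would predict $k$ successful experiences of that expert with total excess log-loss at most $H$. On other prompts the model may behave arbitrarily. We propose StEP (**St**aked **E**xperience **P**ooling), which only chooses which of the agent's experiences to retrieve. Over $T$ trials, offline or online, its success rate is at least $e^{-H/k}$ times that of the experts, minus $\tilde O(\sqrt{CmH/T})$. We prove lower bounds that match the number of trials, the context length and the exponent in the number of model calls. We also give a polynomial-time rule for Bayesian models over convex policy classes.

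## 1 Introduction

Agents built on large language models (LLMs) can improve without weight updates by storing successful trials and reusing them on later tasks (Zhao et al., 2024; Monea et al., 2024). In their work on CoPS, Yang et al. (2024) gave this practice a theoretical framework and identified its main obstacle. Pretraining makes a model accurate on prompts that resemble its training data, such as demonstrations by one expert on one kind of task. A memory bank instead holds the agent's own lucky attempts on unlabeled tasks of many kinds. Pretraining need not control the model on prompts assembled from such a bank.

The analysis of CoPS pays for this mismatch with a $\chi^2$ divergence between distributions over whole prompts, which is typically exponential in the prompt length. It compares the agent with the best of a given list of retrieval rules. This leaves open whether any rule makes the agent good, and how many trials that would take. We therefore ask:

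> *If a frozen model could imitate an expert from demonstrations, can it reach the expert's performance without demonstrations, using only its own cross-task experiences?*

We show that it can, and we determine the cost. Our contributions are as follows.

- We introduce StEP, in which a population of prompts bets on the next successful experience. It uses no demonstrations, family labels or reward model. It accesses the LLM only through samples and probabilities.

- We prove offline and online guarantees for **every** frozen model (Theorems 4.4 and 4.5). If the expert of family $j$ contributes $V_j$ to the overall success rate and has imitation cost $H_j$, the average success rate of StEP is at least
$$\sum_{j=1}^m V_je^{-H_j/k}-4\sqrt{\frac CT\sum_{j=1}^m\big(H_j+O(\log\log T)\big)}.$$
No distribution ratio between prompts appears.

- We prove lower bounds for all agents that act by prompting (Theorem 4.7). The table gives the worst-case cost of coming within $\epsilon$ of the experts when all $H_j\le H$. The exponential in the last row involves a single family's cost, and it disappears for a natural class of Bayesian models (Theorem 4.8).

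| Resource | StEP | Any prompting agent |
|---|---|---|
| Trials | $\tilde O(CmH/\epsilon^2)$ | $\Omega(CmH/\epsilon^2)$ |
| Experiences per prompt | $O(H/\epsilon)$ | $\Omega(H/\epsilon)$ |
| Model calls | $e^H\,\mathrm{poly}(C,m,H,1/\epsilon)$ | $\Omega(e^{(1-1/\log_2C)H})$ |

**Notations.** Let $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. Logarithms are natural unless marked, and $\tilde O$ hides logarithmic factors. For a distribution $\nu$, $\nu(h)$ is the mean of $h$. The point mass at $x$ is $\delta_x$. For a distribution $P$ on pairs $(s,a)$, we write $P(s)$ and $P(a|s)$ for its marginal and conditional. The prompt $\mathcal T\tau$ is $\mathcal T$ followed by $\tau$.

## 2 Related Work

### 2.1 LLM-powered Agents

ExpeL (Zhao et al., 2024), CoPS and Memento (Zhou et al., 2025) retrieve past experiences for a frozen model. Monea et al. (2024) found empirically that random subsets of successful episodes make an LLM a contextual bandit learner. Sarukkai et al. (2025) select among a population of self-generated example databases. Wang et al. (2026) document how errors can reproduce through an agent's memory.

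### 2.2 In-context Demonstrations Selection

Xie et al. (2022) and Wies et al. (2023) explain in-context learning when demonstrations of the target task are supplied. Li and Long (2026) bound the overfitting caused by choosing examples adaptively. Yu et al. (2026) show that prompt optimization is NP-hard. Qiu et al. (2026) run Gibbs sampling on in-context answers to optimize their joint likelihood, without rewards.

### 2.3 Theory of Agents

The closest work is Yang et al. (2024), from which we take the problem and the idea of a decoder that links tasks to prompts. It builds on the analysis of supervised pretraining by Lin et al. (2024). Its theorems need a uniformly accurate decoder and the exact expected reward of each candidate retrieval rule. We need average accuracy and observed outcomes. Its pretraining contexts may come from a policy other than the expert, which we do not allow, so the results are not formally nested. Zhao et al. (2026) prove regret bounds for a controller of an experience-augmented agent under a linear reward model. Our benchmark is the unseen expert, and we assume no relation between prompts and rewards.

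Several of our tools are borrowed. The betting update is a form of Soft-Bayes (Orseau et al., 2017), or fractional Kelly betting (Beygelzimer et al., 2012). Updating only on success is the reward–inaction principle (Narendra and Thathachar, 1989). Freeman et al. (2020) used wagering for bandits with a fixed set of arms, and Zimmert and Marinov (2024) obtained $\sqrt T$ regret there by biasing the update. Running copies of a learner on subsequences of the data goes back to Ben-David et al. (2009). We also use particle resampling (Gordon et al., 1993) and fixed share (Herbster and Warmuth, 1998). What is new is a wagering scheme whose winnings pass to extended prompts, together with a potential that charges each family only its imitation cost.

## 3 Methodology

### 3.1 Preliminary

In each trial a task $s$ is drawn independently from an unknown distribution $d$. The agent takes an action $a$ and observes an outcome $y\in\{0,1\}$ with unknown mean $r(s,a)$. We call $\tau=(s,a)$ an *experience*. The task and action spaces are finite, and no upper bound depends on their sizes. A policy $\pi$ has value $V(\pi)=\mathbb E_{s\sim d,\,a\sim\pi(\cdot|s)}\,r(s,a)$.

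A *prompt* $\mathcal T$ is a sequence of fewer than $k$ experiences. The frozen model supplies an action distribution $\mathrm{LLM}(a|\mathcal T,s)$ and a *decoder* $\mathtt{Dec}(s|\mathcal T)$, which is a distribution over the next task. The decoder can be the LLM's own likelihood of the task description. We set
$$Q(\tau|\mathcal T)=\mathtt{Dec}(s|\mathcal T)\,\mathrm{LLM}(a|\mathcal T,s),$$
and write $Q^k$ for the law of $k$ experiences generated autoregressively by $Q$. Finally, $\mu$ is a fixed base policy. The main example is the zero-shot policy $\mu(a|s)=\mathrm{LLM}(a|\emptyset,s)$.

### 3.2 Proposed Method

**Memory Bank.** Let $L=1+\lceil\log_2T\rceil$ and $B=\{1,\tfrac12,\dots,2^{1-L}\}$. StEP maintains a distribution $\nu$ over pairs $x=(\mathcal T_x,b_x)$, where $\mathcal T_x$ is a prompt made of past experiences and $b_x\in B$ is a betting rate. We regard $\nu(x)$ as the wealth of $x$. The initial distribution $\nu_1$ is uniform on $\{(\emptyset,b):b\in B\}$. Define $x\oplus\tau=(\mathcal T_x\tau,b_x)$ if $|\mathcal T_x|<k-1$, and $x\oplus\tau=(\emptyset,b_x)$ otherwise.

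**Execution Planning.** Given a task $s$, the agent retrieves $x$ with probability proportional to $\nu(x)\,b_x\,\mathtt{Dec}(s|\mathcal T_x)$ and draws $a\sim\mathrm{LLM}(\cdot|\mathcal T_x,s)$. The resulting *retrieval policy* is
$$\bar\pi(a|s)=\frac{\bar Q(s,a)}{\bar Q(s)},\qquad\text{where}\quad\bar Q(\tau)=\frac{\sum_x\nu(x)b_xQ(\tau|\mathcal T_x)}{\sum_x\nu(x)b_x}.\tag{1}$$

**Cross-Task Experience Sharing.** After a success, each prompt pays part of its wealth into a pool. The pool is divided according to stake times predicted probability. Each share goes to a copy of the prompt extended by the new experience.

> **Algorithm 1: StEP update.** Input: population $\nu$, experience $\tau$, stake $c\in[0,1)$, size $N$.
>
> 1. Set
> $$\nu^+=\sum_x\nu(x)\Big[(1-cb_x)\,\delta_x+cb_x\frac{Q(\tau|\mathcal T_x)}{\bar Q(\tau)}\,\delta_{x\oplus\tau}\Big].\tag{2}$$
> 2. Draw $X_1,\dots,X_N$ independently from $\nu^+$.
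> 3. Return $\frac{1-\xi}N\sum_i\delta_{X_i}+\xi\nu_1$, where $\xi=1/(T+1)$.

By (1), $\nu^+$ is a probability distribution. If $\bar Q(\tau)=0$, we put $\nu^+=\nu$. If $\bar Q(s)=0$, we retrieve the empty prompt.

**Implementation Details.** *First*, a trial uses $O(N+L)$ model calls, and all prompts learn from the same interaction with the environment.

*Second*, an action may be a whole multi-step transcript. The environment's replies then contribute a probability factor common to all prompts and policies. It cancels in every ratio used by the algorithms and assumptions.

*Third*, StEP is unchanged if $\mathtt{Dec}(s|\mathcal T)$ is multiplied by a positive function of $s$ alone. Our bounds may therefore be evaluated with the most favorable such decoder. In particular, a single family needs only a constant decoder.

## 4 Theoretical Framework of Experience-Assisted Agents

We compare the agent with any collection of *families* $(\alpha_j,d_j,\pi_j)_{j\in[m]}$. Here $\alpha_j>0$ is a weight, $d_j$ is a task distribution, $\pi_j$ is an expert policy, and
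$$\textstyle\sum_j\alpha_jd_j(s)\le d(s)\quad\text{for all }s.$$
Families may overlap, and the inequality lets us leave out tasks that are too hard. The agent does not know this collection. Define
$$V_j=\alpha_j\,\mathbb E_{s\sim d_j,\,a\sim\pi_j(\cdot|s)}\,r(s,a),\qquad V^*=\sum_jV_j,\qquad P_j(\tau)=\frac{\alpha_jd_j(s)\pi_j(a|s)r(\tau)}{V_j}.$$
We assume $V_j>0$, so $P_j$ is the law of a successful experience of expert $j$.

### 4.1 LLM Pretraining

The model enters our bounds through one number per family.

**Definition 4.1.** Let $P$ be a distribution over experiences and $\pi$ a policy that is positive on its support. For i.i.d. $\tau_1,\dots,\tau_k\sim P$, the *imitation cost* is
$$H(P,\pi)=\max_\sigma\ \mathbb E\sum_{i=1}^\sigma\log\frac{P(s_i)\,\pi(a_i|s_i)}{Q(\tau_i|\tau_1\cdots\tau_{i-1})},$$
where $\sigma$ ranges over stopping times with $0\le\sigma\le k$. We set $H_j=H(P_j,\pi_j)$.

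This is the model's excess log-loss on single-family demonstrations. The maximum keeps later gains from hiding earlier losses. Next-token pretraining controls the cost directly.

**Proposition 4.2.** We have $H(P,\pi)\le\mathrm{KL}(P^{\otimes k}\|Q^k)$, with equality if $\pi(a|s)=P(a|s)$. Suppose that a pretraining document consists of $k$ i.i.d. experiences from $P_{\mathbf M}$ for a random family $\mathbf M$, and call its law $P_{\rm pre}$. Then
$$\mathbb E\,H_{\mathbf M}\le I(\mathbf M;\tau_1,\dots,\tau_k)+\mathrm{KL}(P_{\rm pre}\|Q^k).$$
If $Q^k=P_{\rm pre}$, a family of prior probability $\rho$ has cost at most $\log(1/\rho)$.

*Proof.* See Appendix A.1.

The last KL term is the excess pretraining loss, and it enters additively. Our remaining requirement concerns single experiences.

**Assumption 4.3.** For all $j$, $H_j<\infty$, and $\pi_j(a|s)\le C\mu(a|s)$ whenever $d_j(s)>0$.

The base policy may thus succeed $C$ times less often than the experts, and its successes may look very different from theirs. Throughout, we write
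$$V^{(k)}=\sum_jV_je^{-H_j/k},\qquad\Gamma=\sum_j(H_j+\log L+3),$$
and take a population size $N\ge T(T+1)L\,e^{\max_jH_j}$. Note that $V^{(k)}\ge V^*-\max_jH_j/k$.

### 4.2 Algorithms for the Offline Setting

The agent has $T$ independent trials $(\tau_t,y_t)$ collected by $\mu$, together with the probabilities $\mu(a_t|s_t)$. Let $\bar\pi_t$ be the retrieval policy of $\nu_t$.

> **Algorithm 2: OfflineStEP.** Input: $\gamma\in(0,1)$ and $\eta=\gamma/C$.
>
> 1. For $t=1,\dots,T$, obtain $\nu_{t+1}$ from Algorithm 1 with inputs $\nu_t$, $\tau_t$ and
> $$c_t=\eta\,y_t\min\{\bar\pi_t(a_t|s_t)/\mu(a_t|s_t),\,C\}.$$
> 2. Output $\hat\pi=\bar\pi_t$ for a uniformly random $t\in[T]$.

**Theorem 4.4.** For every model and every collection of families satisfying Assumption 4.3,
$$\mathbb E\,V(\hat\pi)\ge(1-\gamma)^2V^{(k)}-\frac{2C\Gamma}{\gamma T}.$$
If $\gamma=\sqrt{C\Gamma/T}<1$, then $\mathbb E\,V(\hat\pi)\ge V^{(k)}-4\sqrt{C\Gamma/T}$.

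*Proof.* See Appendix A.2.

Two consequences are worth noting.

- Distribution shift costs one factor $C$ in the size of the bank. By contrast, the likelihood ratio between $k$ expert actions and $k$ logged actions can be $C^k$.
- A window of $k\ge\max_jH_j/\epsilon$ loses at most $\epsilon$, however many families there are. The agent can use far more knowledge than fits in its context.

### 4.3 Algorithms for the Online Setting

The agent now starts with an empty memory. Its regret is
$$\mathrm{Regret}_T=T\,V^{(k)}-\mathbb E\sum_{t=1}^Ty_t.$$

> **Algorithm 3: OnlineStEP.** Input: $\gamma\in(0,1)$ and $\eta=\gamma/C$. For $t=1,\dots,T$:
>
> 1. Receive $s_t$. Draw $a_t$ from $\mu$ with probability $\gamma$, and from $\bar\pi_t$ otherwise. Observe $y_t$.
> 2. Obtain $\nu_{t+1}$ from Algorithm 1 with inputs $\nu_t$, $\tau_t$ and $c_t=\eta y_t$.

**Theorem 4.5.** For every model and every collection of families satisfying Assumption 4.3,
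$$\mathrm{Regret}_T\le2\gamma T+\frac{2C\Gamma}\gamma.$$
If $\gamma=\sqrt{C\Gamma/T}<1$, then $\mathrm{Regret}_T\le4\sqrt{C\Gamma T}$.

*Proof.* See Appendix A.2.

In both theorems, any known upper bound on $\Gamma$ can be used in its place. The idea of the proof is as follows.

- An observer who knew $P_j$ and the environment could use rejection sampling to thin the agent's successes into exact demonstrations of expert $j$. On prompts built from these, the model predicts well.
- The agent cannot identify those prompts, but it holds wealth on them. While the agent falls short of the benchmark, that wealth grows exponentially on average over the families. Total wealth is one, so the cumulative shortfall is bounded.

The argument never asks the model to behave well on the other prompts.

A slower rate holds when the model is accurate on raw demonstrations, failures included, rather than on successful ones.

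**Corollary 4.6.** Suppose $\sum_jd_j\alpha_j=d$. Redefine $H_j=\mathrm{KL}((d_j\pi_j)^{\otimes k}\|Q^k)$, and let Assumption 4.3, $\Gamma$ and $N$ refer to these costs. Suppose that
$$\delta:=\textstyle\sum_j\alpha_jH_j/k+4\sqrt{2C\Gamma/T}\le1/4.$$
Run either algorithm with $2C$ in place of $C$ and $\gamma=\sqrt{2C\Gamma/T}$, independently replacing each outcome by $1$ with probability $1-\sqrt\delta$. Then the offline expected value and the online expected average success rate are at least $V^*-2\sqrt\delta$.

*Proof.* See Appendix A.2.

### 4.4 Lower Bounds

A *prompting agent* draws every action from $\mathrm{LLM}(\cdot|\mathcal T,s)$ for a prompt of its choice, which may contain fabricated experiences. A *call* reveals the model's full output distributions for one prompt and task. Here $\mu$ is the zero-shot policy, so both CoPS and StEP are prompting agents.

**Theorem 4.7.** The following hold for every $k\ge1$, on instances that satisfy Assumption 4.3 with all $H_j\le H$.

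1. **Trials.** Let $m,K\ge1$ and $D\ge\max\{2mK,4096\}$ be integers. Set $C=4K$ and $H=2\log D$, and let $T\ge mCH$. There is an exactly Bayesian model such that every prompting agent has, in some environment with $m$ families,
$$TV^*-\mathbb E\textstyle\sum_ty_t\ge\frac1{32}\sqrt{CmHT}.$$
Likewise, in some such environment its expected value after $T$ trials is at most $V^*-\frac1{32}\sqrt{CmH/T}$.

2. **Context.** For every $H>0$ there is an instance with $m=1$, $V^*=1$ and $C=e^{H/k}$ in which every prompt has value exactly $V^{(k)}=e^{-H/k}$.

3. **Calls.** Let $C\ge4$ be even, let $\ell\ge1$ be an integer, and set $H=\ell\log C+1$. There is a distribution over instances with $m=1$ and $V^*=1$ on which a prompting agent with expected value at least $3/4$ needs a budget of at least
$$\tfrac14\exp\big((1-1/\log_2C)(H-1)\big)$$
calls. This holds even if it knows $d$ and $r$ and receives an arbitrarily large bank collected by $\mu$.

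*Proof.* See Appendix A.3.

- By part 1, Theorems 4.4 and 4.5 are optimal up to constants and the additive $\log\log T$ in $\Gamma$. Passing from $V^*$ to $V^{(k)}$ at most halves the lower bound once $k\ge64\sqrt{HT/(mC)}$.
- By part 2, the factor $e^{-H/k}$ is exact.
- By part 3, a rule that ranks a logged bank only by rewards and fixed embeddings, as the implemented CoPS rule does, cannot satisfy Theorem 4.4. It must consult the model.

### 4.5 A Polynomial-Time Algorithm for Convex Policy Classes

Structure in the model can remove the factor $e^H$. Let $\Theta\subset\mathbb R^q$ be a convex body, and let $\pi_\theta(a|s)$ be policies that are affine in $\theta\in\Theta$. Examples are tabular policies and mixtures of $q+1$ skills. Suppose that $k\ge T$ and that the LLM is the Bayes predictor for the uniform prior:
$$\textstyle\prod_i\mathrm{LLM}(a_i|\tau_1\cdots\tau_{i-1},s_i)=\mathbb E_{\theta\sim\mathrm{Unif}(\Theta)}\prod_i\pi_\theta(a_i|s_i).\tag{3}$$
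The agent knows $q$ but has no access to $\Theta$ or to the policies. In the offline setting, define for $S\subseteq[T]$
$$F(S)=\prod_{i\in S}\frac{\eta\,y_i\,\mathrm{LLM}(a_i|\tau_{S\cap[i-1]},s_i)}{\mu(a_i|s_i)},$$
where $\tau_S$ lists the experiences in $S$ in order.

> **Algorithm 4: Add-or-drop retrieval.**
>
> 1. Draw $t$ uniformly from $[T]$ and set $S=\emptyset$.
> 2. If $t>1$, repeat $800T^3$ times: pick $i$ uniformly from $[t-1]$, and move to $S\cup\{i\}$ or $S\setminus\{i\}$ with probabilities proportional to $F$.
> 3. Output $\hat\pi=\mathrm{LLM}(\cdot|\tau_S,\cdot)$.

**Theorem 4.8.** Let $H=q\log(T+1)+1$ and $\eta=\sqrt{2H/(CT)}\le1$. Algorithm 4 makes $O(T^4)$ calls, and for every $\theta$ with $\pi_\theta\le C\mu$,
$$\mathbb E\,V(\hat\pi)\ge V(\pi_\theta)-\sqrt{2CH/T}-e^{-T/2}.$$

*Proof.* See Appendix A.4.

## 5 Conclusion, Limitation and Future Work

Retrieval alone turns any in-context imitator into a reward learner with near-optimal worst-case regret. This holds even when the model is accurate only on single-family demonstrations and the agent faces an unlabeled mixture with no demonstrations.

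The results have limits. They require model probabilities and independent tasks, and they hold in expectation. Coverage concerns whole transcripts, so $C$ can be large for long tasks. We promise nothing on tasks that the base policy can never solve. The population size is a worst-case bound and is impractical for large $H$, and we have not evaluated StEP empirically. Since Theorem 4.7 rules out a general fix, the natural next step is to find the properties of real LLMs that make prompt search cheap.

## Appendix A: Additional Details in Section 4

### A.1 Proof of Proposition 4.2

Given $\tau_1,\dots,\tau_{i-1}$, the $i$-th summand in Definition 4.1 has mean
$$\mathrm{KL}\big(P\|Q(\cdot|\tau_1\cdots\tau_{i-1})\big)-\mathbb E_{s\sim P}\,\mathrm{KL}\big(P(\cdot|s)\|\pi(\cdot|s)\big).$$
The event $\{\sigma\ge i\}$ is determined by the same variables. Drop the second term, extend the sum of the nonnegative first terms to $k$, and apply the chain rule. This gives the first inequality. If $\pi(a|s)=P(a|s)$, then $\sigma=k$ attains it.

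The second claim follows from
$$\mathbb E\,\mathrm{KL}(P_{\mathbf M}^{\otimes k}\|Q^k)=\mathbb E\,\mathrm{KL}(P_{\mathbf M}^{\otimes k}\|P_{\rm pre})+\mathrm{KL}(P_{\rm pre}\|Q^k).$$
The third follows from $P_{\rm pre}\ge\rho P_{\mathbf M}^{\otimes k}$. ∎

### A.2 Proof of Theorems 4.4 and 4.5 and Corollary 4.6

All three results follow from one proposition, in which the $P_j$ are arbitrary. Put $\hat\pi_t=\bar\pi_t$ offline and $\hat\pi_t=(1-\gamma)\bar\pi_t+\gamma\mu$ online.

**Proposition A.1.** Let $(P_j,\pi_j)_{j\in[m]}$ have finite costs $H_j=H(P_j,\pi_j)$, with $\Gamma$ and $N$ as in Section 4.1. Let $\beta$ be a positive probability vector, $P=\sum_j\beta_jP_j$, $C\ge1$ and $v>0$. Suppose that
$$vP(\tau)\le C\,d(s)\mu(a|s)r(\tau)\quad\text{for all }\tau,\tag{4}$$
$$\sum_j\beta_j\Big(\mathbb E_{P_j}\log\frac{d(s)\,r(\tau)\,\pi_j(a|s)}{v\,P(s)\,P_j(a|s)}-\frac{H_j}k\Big)\ge0.\tag{5}$$
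Then both algorithms satisfy
$$\frac1T\sum_{t=1}^T\mathbb E\,V(\hat\pi_t)\ge(1-\gamma)^2v-\frac{2\Gamma}{\eta T}.$$

We need three lemmas. The first assigns a remaining cost to every prompt.

**Lemma A.2.** For each $j$ there is a function $J_j(x)\in[0,\infty]$, depending only on $\mathcal T_x$ and equal to $H_j$ on the empty prompt, such that
$$\mathbb E_{\tau\sim P_j}\Big[\log\frac{P_j(s)\pi_j(a|s)}{Q(\tau|\mathcal T_x)}+J_j(x\oplus\tau)\Big]\le J_j(x)+\frac{H_j}k.$$

*Proof.* Put $U=0$ on sequences of length $k$, and recursively define
$$U(\mathcal T)=\Big(\mathbb E_{\tau\sim P_j}\Big[\log\frac{P_j(s)\pi_j(a|s)}{Q(\tau|\mathcal T)}+U(\mathcal T\tau)\Big]\Big)^+.$$
This is backward induction for the stopping problem in Definition 4.1, so $U(\emptyset)=H_j$. Set $J_j(x)=U(\mathcal T_x)+|\mathcal T_x|H_j/k$. This expression equals $H_j$ at both length $0$ and length $k$, so the reset in $\oplus$ does not change it. The claim now follows from the recursion. ∎

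**Lemma A.3.** For $z_0\in(0,1]$, $z\ge0$ and $u\in[0,1)$,
$$\log(z_0+z)\ge\log z_0+u+u\log\frac{(1-u)z}u,$$
where the last term is zero if $u=0$.

*Proof.* The case $u=0$ is clear. Otherwise, by concavity,
$$\log(z_0+z)\ge(1-u)\log\frac{z_0}{1-u}+u\log\frac zu=(1-u)\log z_0-\log(1-u)+u\log\frac{(1-u)z}u.$$
Now use $\log z_0\le0$ and $-\log(1-u)\ge u$. ∎

**Lemma A.4.** If $0\le h\le1$ and $\nu_1(h)\ge T(T+1)/N$, then
$$\mathbb E[\log\nu_{t+1}(h)\mid\nu_t^+]\ge\log\nu_t^+(h)-2/T.$$

*Proof.* Condition on $\nu_t^+$. Let $Y=\nu_{t+1}(h)$ and $\bar Y=\mathbb EY$. Then $Y\ge\xi\nu_1(h)$, $\bar Y\ge(1-\xi)\nu_t^+(h)$ and $\operatorname{Var}Y\le\bar Y/N$. Therefore
$$\mathbb E\log\frac Y{\bar Y}\ge\mathbb E\Big[1-\frac{\bar Y}Y\Big]=-\mathbb E\frac{(Y-\bar Y)^2}{Y\bar Y}\ge-\frac1{N\xi\nu_1(h)}\ge-\frac1T.$$
Finally, $\log(1-\xi)\ge-1/T$. ∎

*Proof of Proposition A.1.*

**Step 1: the potential.** Let $b_j$ be the largest element of $B$ not exceeding $\beta_j$, or $\min B$ if there is none. Set $\beta_j'=\min\{\beta_j,b_j\}$ and $w_j=\beta_j/\beta_j'\in[1,2]$. Since $\min B\le1/T$,
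$$\textstyle\sum_jw_jb_j=\sum_j\max\{\beta_j,b_j\}\le1+m/T.\tag{6}$$
Define $h_j(x)=e^{-J_j(x)}\mathbf 1\{b_x=b_j\}$. Then $0\le h_j\le1$ and $\nu_1(h_j)=e^{-H_j}/L$. Let $\Delta_t$ be the conditional expectation, given the history before round $t$, of
$$\sum_jw_j\log\frac{\nu_t^+(h_j)}{\nu_t(h_j)}.$$
Lemma A.4, telescoping and $\nu_{T+1}(h_j)\le1$ give
$$\textstyle\sum_t\mathbb E\,\Delta_t\le2\sum_j(H_j+\log L+2).\tag{7}$$

**Step 2: one update.** Fix a round, condition on its history, and omit the index $t$. Let $\nu^j(x)=\nu(x)h_j(x)/\nu(h_j)$, and define
$$G_j(\tau)=\mathbb E_{x\sim\nu^j}\big[Q(\tau|\mathcal T_x)\,e^{J_j(x)-J_j(x\oplus\tau)}\big].$$
By (2),
$$\frac{\nu^+(h_j)}{\nu(h_j)}\ge1-cb_j+z_j,\qquad z_j:=cb_j\frac{G_j(\tau)}{\bar Q(\tau)},\tag{8}$$
where $z_j=0$ if $\bar Q(\tau)=0$. That case never occurs on the support of $P$, because the costs are finite and the empty prompt has positive wealth. Jensen's inequality and Lemma A.2 give
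$$\mathbb E_{P_j}\log\frac{G_j(\tau)}{P_j(s)\pi_j(a|s)}\ge-\frac{H_j}k.\tag{9}$$

**Step 3: thinning.** Let $p$ be the policy that generates this round's action, and write $c=\eta y\,\omega(\tau)$. Define $\kappa$ as in the table, where policies are evaluated at $(a|s)$.

| | $p$ | $\omega$ | $\kappa$ |
|---|---|---|---|
| Offline | $\mu$ | $\min\{\bar\pi/\mu,C\}$ | $\min\{1,C\mu/\bar\pi\}$ |
| Online | $(1-\gamma)\bar\pi+\gamma\mu$ | $1$ | $1$ |

In both cases $c\le\gamma$ and $p\ge\gamma\mu$, and on the support of $P$,
$$(p-\gamma\mu)\,\omega=(1-\gamma)\,\bar\pi\,\kappa.\tag{10}$$
For the analysis only, set $u_j=0$ if $y=0$, and otherwise set
$$u_j=(1-\gamma)\,\eta\,\beta_j'\,\frac{vP_j(\tau)}{d(s)\,p(a|s)\,r(\tau)}.$$
By (4) and $\eta C=\gamma$, we have $u_jp\le(1-\gamma)\gamma\mu$. Hence $u_j<1$ and $(1-u_j)p\ge p-\gamma\mu$. Condition (4) also shows that $d\,p\,r>0$ on the support of $P_j$. Thus, for every function $f$,
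$$\mathbb E[u_jf(\tau)]=(1-\gamma)\,\eta\,\beta_j'\,v\;\mathbb E_{P_j}f.\tag{11}$$
When $u_j>0$, we use (10), $b_j\ge\beta_j'$ and $\bar Q(\tau)=\bar Q(s)\bar\pi(a|s)$ to obtain
$$\frac{(1-u_j)z_j}{u_j}\ge\kappa(\tau)\cdot\frac{G_j(\tau)}{P_j(s)\pi_j(a|s)}\cdot\frac{d(s)\,r(\tau)\,\pi_j(a|s)}{v\,P(s)\,P_j(a|s)}\cdot\frac{P(s)}{\bar Q(s)}.\tag{12}$$

**Step 4: summing over families.** Take logarithms in (12) and average over $j\sim\beta$ and $\tau\sim P_j$. By (9) and (5), the second and third factors together contribute at least zero. The fourth contributes the KL divergence between the task marginals of $P$ and $\bar Q$, which is also nonnegative. This is why family labels are unnecessary.

Apply Lemma A.3 to (8) with $z_0=1-cb_j$ and $u=u_j$. Multiply by $w_j$, sum over $j$, and take expectations. Using $\log(1-cb_j)\ge-cb_j/(1-\gamma)$, (6), (11) and $w_j\beta_j'=\beta_j$, we get
$$\Delta\ge-\frac{(1+m/T)\,\eta\,\mathbb E[y\omega]}{1-\gamma}+(1-\gamma)\,\eta\,v\,\big(1+\mathbb E_P\log\kappa\big).\tag{13}$$

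**Step 5: relating stakes to value.** We claim that
$$\mathbb E[y\omega]-v\,\mathbb E_P\log\kappa\le V(\hat\pi_t).\tag{14}$$
Online this is an equality. Offline we have $-\log\kappa\le(\bar\pi/\mu-C)^+/C$, so (4) gives
$$-v\,\mathbb E_P\log\kappa\le\mathbb E_{d,\mu}\big[r\,(\bar\pi/\mu-C)^+\big].$$
Adding $\mathbb E[y\omega]=\mathbb E_{d,\mu}[r\min\{\bar\pi/\mu,C\}]$ bounds the left side of (14) by $\mathbb E_{d,\mu}[r\bar\pi/\mu]\le V(\bar\pi)$.

Since $\kappa\le1$, (14) also gives $\mathbb E[y\omega]\le1$. Multiplying (13) by $(1-\gamma)/\eta$ and using (14) yields
$$V(\hat\pi_t)\ge(1-\gamma)^2v-\frac mT-\frac{1-\gamma}\eta\,\Delta_t.$$
Average over $t$ and apply (7). The term $m/T\le2m/(\eta T)$ is absorbed by the definition of $\Gamma$. ∎

*Proof of Theorems 4.4 and 4.5.* Take the success laws $P_j$, with $v=V^{(k)}$ and $\beta_j=V_je^{-H_j/k}/v$. Then
$$vP=\textstyle\sum_je^{-H_j/k}\alpha_jd_j\pi_jr\le C\,d\,\mu\,r,$$
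which is (4). Let $g_j(s)=\alpha_jd_j(s)/d(s)$. On the support of $P_j$ we have
$$\frac{r(\tau)\pi_j(a|s)}{P_j(a|s)}=\frac{V_jP_j(s)}{\alpha_jd_j(s)},$$
so the left side of (5) equals
$$\sum_{j,s}\beta_jP_j(s)\log\frac{\beta_jP_j(s)}{P(s)g_j(s)}.$$
This is nonnegative because $\sum_{j,s}P(s)g_j(s)\le1$. Both theorems now follow from Proposition A.1, using $\eta=\gamma/C$ and $(1-\gamma)^2v\ge v-2\gamma$. ∎

*Proof of Corollary 4.6.* Let $\lambda=\sqrt\delta\le1/2$. The modified outcome has mean $\tilde r=1-\lambda+\lambda r\ge1/2$. Apply Proposition A.1 to $\tilde r$ with $P_j=d_j\pi_j$, $\beta=\alpha$ and
$$\log v=(1-V^*)\log(1-\lambda)-\textstyle\sum_j\alpha_jH_j/k.$$
Condition (4) holds with $2C$ because $v\le1$. Condition (5) holds because $P(s)=d(s)$, $P_j(a|s)=\pi_j(a|s)$ and $\log\tilde r\ge(1-r)\log(1-\lambda)$. Let $\bar V=\frac1T\sum_t\mathbb EV(\hat\pi_t)$, with values computed under the true reward. Using $v\ge1+\log v$ and $\log(1-\lambda)\ge-\lambda-\lambda^2$, we obtain
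$$1-\lambda+\lambda\bar V\ge1-\lambda(1-V^*)-\lambda^2-\delta.$$
Hence $\bar V\ge V^*-2\sqrt\delta$. ∎

### A.3 Proof of Theorem 4.7

**Part 1.** The construction adapts the grouped experts of Ito (2024). Tasks are uniform on $[m]$, and family $j$ consists of task $j$. Actions are pairs $(g,x)\in[K]\times\{\pm1\}^D$. Let $\pi_{g,0}$ be uniform on $\{g\}\times\{\pm1\}^D$. For $i\in[D]$, let $\pi_{g,i}$ be $\pi_{g,0}$ conditioned on $x_i=1$.

The model is the Bayes predictor for the following prior. Draw $j$ and $g$ uniformly. Take $i=0$ with probability $1/2$, and uniform in $[D]$ otherwise. Then generate i.i.d. experiences from $\delta_j\otimes\pi_{g,i}$. When conditioning on a null event, use the prior. Every prompt thus induces a mixture of the policies $\pi_{g,i}$. Also $\mu\ge2^{-D}/(2K)$, so $\pi_{g,i}\le4K\mu$.

Draw $\theta_j=(g_j,i_j)$ uniformly from $[K]\times[D]$, independently over $j$, and set
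$$r(j,(g,x))=\tfrac12+\epsilon\,x_{i_j}\mathbf 1\{g=g_j\},\qquad\epsilon=\tfrac1{16}\sqrt{CmH/T}.$$
The expert of family $j$ is $\pi_{\theta_j}$. Its mean reward is $1/2+\epsilon$ on its whole support, so $P_j=\delta_j\otimes\pi_{\theta_j}$. Proposition 4.2 gives $H_j\le\log(2mKD)\le H$. Every other $\pi_{g,i}$ has mean reward $1/2$ on task $j$.

We may let the agent choose the component $(g,i)$ directly. Fix $j$ and all $\theta_{j'}$ with $j'\ne j$. Let $\hat\theta$ be the component that the agent would choose for task $j$ after $n\le T$ trials. It suffices to show that $\Pr(\hat\theta=\theta_j)\le1/2$. Every trial, and the final policy, then loses at least $\epsilon/2$ on average over environments.

Let $\mathbb P_0$ be the law of the run when outcomes on task $j$ are fair coins. Let $N_g$ count the trials on task $j$ in group $g$, and put $\ell=\lfloor\log D/(8\epsilon^2)\rfloor$. Define
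$$\Lambda_{g,i}=\prod\big(1+2\epsilon\,x_i(2y-1)\big),$$
where the product runs over the first $\min\{N_g,\ell\}$ such trials. It has mean one under $\mathbb P_0$. On $\{N_g\le\ell\}$ it equals the likelihood ratio of the environment $\theta_j=(g,i)$. Therefore
$$\mathbb P_{g,i}\big(\hat\theta=(g,i)\big)\le\mathbb E_0\big[\Lambda_{g,i}\mathbf 1\{N_g>\ell\}\big]+\mathbb E_0\big[\Lambda_{g,i}\mathbf 1\{\hat\theta=(g,i)\}\big].\tag{15}$$
Under every component, $\mathbb E[x_ix_{i'}]=0$ for $i\ne i'$. Conditioning trial by trial gives
$$\mathbb E_0[\Lambda_{g,i}\Lambda_{g,i'}]=1\quad(i\ne i'),\qquad\mathbb E_0\Lambda_{g,i}^2\le(1+4\epsilon^2)^\ell\le\sqrt D.$$
Hence $\mathbb E_0\big|\frac1D\sum_i\Lambda_{g,i}-1\big|\le D^{-1/4}$.

Average (15) over $(g,i)$. Since $\sum_g\mathbb E_0N_g\le T/m$, Markov's inequality bounds the first term by $T/(mK(\ell+1))+D^{-1/4}$. Cauchy–Schwarz bounds the second by $D^{1/4}/\sqrt{KD}\le D^{-1/4}$. The total is at most $\frac14+\frac18+\frac18=\frac12$.

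**Part 2.** Take one task, actions $\{0,1\}$ and $r(s,a)=a$. The expert plays $1$. On every prompt of fewer than $k$ experiences, the model plays $1$ with probability $e^{-H/k}$. The imitation cost is exactly $H$, and every prompt has value $e^{-H/k}$.

**Part 3.** Tasks are uniform on $[M]$, where $M\ge\ell^2k\log C$, and the decoder is uniform. Actions lie in $[C]$, and $r(s,a)=\mathbf 1\{a\le C/2\}$. The expert is a uniformly random function $\theta:[M]\to[C/2]$.

Call a prompt *open* if it has at least $\ell$ experiences and its first $\ell$ have distinct tasks $s_i$ and actions $\theta(s_i)$. On an open prompt the model plays $\theta(s)$. Otherwise it plays uniformly on $[C]$. Coverage holds with constant $C$.

Each summand in Definition 4.1 is $0$ or $\log C$. Those after the $\ell$-th vanish unless two of the first $\ell$ tasks coincide. The cost is therefore at most $\ell\log C+(\ell^2/M)\,k\log C\le H$.

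Suppose the agent makes at most $R$ calls, including the one that generates its test action. Consider the run in which every call receives the uniform answer. That run is independent of $\theta$, as are $d$, $r$ and the bank. Each of its prompts is thus open with probability at most $(C/2)^{-\ell}$. The real run agrees with it until an open prompt is used. The expected value is therefore at most $1/2+R(C/2)^{-\ell}$. Reaching $3/4$ requires $R\ge(C/2)^\ell/4$, which is the stated bound. ∎

### A.4 Proof of Theorem 4.8

For distinct interior points $u,v$ of $\Theta$, let $u',u,v,v'$ lie in this order on the chord through them, with $u',v'$ on the boundary. Their cross-ratio distance is
$$d_\Theta(u,v)=\frac{|u-v|\,|u'-v'|}{|u'-u|\,|v-v'|}.$$
The distance between two sets is the infimum over pairs of their points.

**Lemma A.5** (Lovász and Vempala, 2007). Let $\varrho$ be a probability measure with a log-concave density whose support is a convex body $\Theta$. For every measurable partition $\Theta=\Theta_1\cup\Theta_2\cup\Theta_3$,
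$$\varrho(\Theta_3)\ge d_\Theta(\Theta_1,\Theta_2)\,\varrho(\Theta_1)\,\varrho(\Theta_2).$$

**Step 1: the stationary distribution is good.** Put $f_i(\theta)=\eta y_i\pi_\theta(a_i|s_i)/\mu(a_i|s_i)$. By (3), $F(S)=\mathbb E_\theta\prod_{i\in S}f_i(\theta)$. Hence
$$Z_t:=\sum_{S\subseteq[t-1]}F(S)=\mathbb E_\theta\prod_{i<t}\big(1+f_i(\theta)\big).$$
The logarithm of the integrand is, up to scale, the logarithmic smoothing estimator of Sakhi et al. (2024).

Let $\psi_t=F/Z_t$ on subsets of $[t-1]$, and let $\bar\pi_t$ now denote the policy that prompts with $\tau_S$ for $S\sim\psi_t$. Then
$$Z_{t+1}/Z_t=1+\eta y_t\bar\pi_t(a_t|s_t)/\mu(a_t|s_t).$$
It follows that $\mathbb E\log Z_{T+1}\le\eta\sum_t\mathbb EV(\bar\pi_t)$ and $\mathbb EZ_t\le2^T$.

We bound $Z_{T+1}$ from below by the volume argument of Blum and Kalai (1999). Fix the comparator $\theta$ and let $\xi=1/(T+1)$. The set $(1-\xi)\theta+\xi\Theta$ has prior mass $\xi^q$, and on it $1+f_i\ge(1-\xi)(1+f_i(\theta))$. Thus
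$$\log Z_{T+1}\ge\textstyle\sum_i\log(1+f_i(\theta))-H.$$
Since $\log(1+z)\ge z-z^2/2$ for $z\ge0$, coverage gives $\mathbb E\log(1+f_i(\theta))\ge\eta V(\pi_\theta)-\eta^2C/2$. Combining these bounds,
$$\frac1T\sum_t\mathbb EV(\bar\pi_t)\ge V(\pi_\theta)-\frac{\eta C}2-\frac H{\eta T}=V(\pi_\theta)-\sqrt{2CH/T}.\tag{16}$$

**Step 2: an auxiliary chain mixes quickly.** Fix the data and $t>1$, and write $\psi=\psi_t$. Indices with $f_i\equiv0$ never enter $S$, so we ignore them. The other $f_i$ are positive in the interior of $\Theta$.

Give $(\theta,S)$ the joint law proportional to $\prod_{i\in S}f_i(\theta)\,d\theta$. The marginal of $S$ is $\psi$. The marginal $\varrho$ of $\theta$ has log-concave density proportional to $\prod_{i<t}(1+f_i)$. Given $\theta$, indices belong to $S$ independently, with odds $f_i(\theta)$.

A nonnegative affine function $f$ on $\Theta$ satisfies
$$f(v)\le\Big(1+\frac{|u-v|}{|u'-u|}\Big)f(u)\le\big(1+d_\Theta(u,v)\big)f(u),$$
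and symmetrically. So each log-odds changes by at most $d_\Theta(u,v)$ between $u$ and $v$. Bernoulli laws whose log-odds differ by $z$ have KL divergence at most $z^2/8$. By Pinsker's inequality, the conditional laws of $S$ at $u$ and $v$ are within total variation distance $\sqrt T\,d_\Theta(u,v)/4$.

Consider the reversible chain $S\to\theta\to S'$. For an event $\mathcal E$ about $S$, put $g(\theta)=\Pr(\mathcal E|\theta)$. The stationary flow out of $\mathcal E$ is $\Phi=\mathbb E_\varrho[g(1-g)]$. Let $\Theta_1$ and $\Theta_2$ be the sets of interior points with $g\ge2/3$ and $g\le1/3$, and let $\Theta_3$ be the rest. Then
$$d_\Theta(\Theta_1,\Theta_2)\ge\frac4{3\sqrt T},\qquad\varrho(\Theta_3)\le\frac92\Phi,$$
$$\psi(\mathcal E)\le\varrho(\Theta_1)+3\Phi,\qquad\psi(\mathcal E^c)\le\varrho(\Theta_2)+3\Phi.$$
Lemma A.5 yields
$$\psi(\mathcal E)\psi(\mathcal E^c)\le\varrho(\Theta_1)\varrho(\Theta_2)+6\Phi\le\big(\tfrac{27}8\sqrt T+6\big)\Phi\le10\sqrt T\,\Phi.$$
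The conductance is therefore at least $1/(20\sqrt T)$. By Cheeger's inequality (Levin and Peres, 2017), the spectral gap is at least half its square, namely $1/(800T)$.

**Step 3: comparison with Algorithm 4.** The auxiliary chain has Dirichlet form $\mathbb E\operatorname{Var}(\varphi(S)|\theta)$. Write $S_{-i}=S\setminus\{i\}$. The Dirichlet form of Algorithm 4 is at least
$$\frac1T\sum_i\mathbb E\operatorname{Var}(\varphi|S_{-i})\ge\frac1T\sum_i\mathbb E\operatorname{Var}(\varphi|S_{-i},\theta)\ge\frac1T\,\mathbb E\operatorname{Var}(\varphi|\theta).$$
The first inequality is the law of total variance. The second is the Efron–Stein inequality given $\theta$. So Algorithm 4 has spectral gap at least $1/(800T^2)$.

Its transition operator is an average of orthogonal projections, so it has no negative eigenvalues. Since $\psi(\emptyset)=1/Z_t$, the total variation distance to $\psi$ after $800T^3$ steps is at most $\sqrt{Z_t}\,e^{-T}$. This has expectation at most $2^{T/2}e^{-T}\le e^{-T/2}$. Together with (16), this proves the bound. Each step evaluates $F$ with $O(T)$ calls. ∎
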